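# STABLE MULTIPLIERS IN SEMI-INFINITE PROGRAMS AND THE THEOREMS OF HAAR AND STEINITZ

Claude

*Autonomous unpublished manuscript*

## Foreword

This paper grew out of the memorandum of Charnes, Cooper and Kortanek [1]. There a fixed vector with $m$ components is written as a non-negative combination of at most $m$ columns drawn from an infinite supply. We let the vector vary and ask two questions. Can the multipliers follow it smoothly, with a relative sensitivity which does not depend on the columns? How many of them must then be non-zero?

When the canonical closure of the columns has the opposite sign property, such a choice exists with $2m-1$ non-zero multipliers. No smaller number serves for all such systems. The proof requires a topological extension of a theorem of Steinitz, which is given in the appendix.

## Introduction

Haar [2] proved that a consequence of a compact system of homogeneous linear inequalities in $m$ variables is a non-negative combination of at most $m$ of them. (A strict solution must be assumed; compare Duffin and Karlovitz [3].) Charnes, Cooper and Kortanek [1] based the duality theory of semi-infinite programs on this result. They placed the multipliers in a generalized finite sequence space. They also showed that, under the opposite sign property, the set of multipliers is the hull of its extreme points, although it may be unbounded.

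For finite systems the dependence of the multipliers on the right-hand side is classical. Hoffman [4] and Walkup and Wets [5] give Lipschitz estimates and piecewise linear selections, with constants depending on the matrix. Kalman [6] constructed continuous barycentric coordinates on a polytope. Closest to our subject is Krylov [7, Theorem 3.6], who bounds the logarithmic derivatives of smooth coordinates in essentially the relative norm used below. In his construction every vertex has positive weight, and the constant grows with the number of vertices.

For one infinite system, the rank-one quadratic forms, Nash [8] used a partition of unity to obtain smooth coefficients with boundedly many non-zero at each point. Continuous one-parameter forms of the theorems of Carathéodory and Steinitz are given by Ghomi and Raffaelli [9]. Steinitz's theorem [10] says that an interior point of a convex hull in $R^n$ is interior to the hull of at most $2n$ of the given points. Its quantitative forms, due to Bárány, Katchalski and Pach [11] and Ivanov and Naszódi [12], have constants depending only on $n$, but concern the neighborhood of one point.

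We define a notion of "stable rule" for choosing multipliers, in which errors are measured by the order that the columns themselves induce. We obtain the following results.

1. A system with the opposite sign property has a stable rule if and only if its canonical closure also has that property.
2. The rule can then be taken smooth in the interior of the cone of the columns, with at most $2m-1$ non-zero multipliers and with relative bounds on all derivatives which do not depend on the system.
3. The number $2m-1$ is exact for differentiable stable rules. For $m\ge3$ it is required by *every* system whose cone has a bounded section with $C^2$ boundary.
4. Even without differentiability, a certain finite system requires at least $3(m-1)/2$ non-zero multipliers. Thus for $m\ge4$ extreme points do not in general suffice.

Our constants come from a compactness argument and are not computed. For stable rules which are not differentiable, $2m-1$ is still the exact worst-case number of columns needed *near* a point. The number needed *at* a point is only placed between $3(m-1)/2$ and $2m-1$.

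## Stable Rules in Generalized Finite Sequence Space

Let $P_i$, $i\in I$, be non-zero vectors spanning $R^m$, where $I$ is any set, and put $n=m-1$. Let $S$ be the space of real families $(\lambda_i)_{i\in I}$ with finitely many non-zero entries, and let

$$\Lambda(b)=\Big\{\lambda\in S:\ \sum_i\lambda_iP_i=b,\ \lambda\ge0\Big\},\qquad K=\{b:\Lambda(b)\neq\emptyset\}.$$

Write $a\preceq b$ when $b-a\in K$. The convex cone $K$ has the same interior as its closure $\bar K$.

The columns have the *opposite sign property* if $\Lambda(0)=\{0\}$. By their *canonical closure* we mean the closure of the set of unit vectors $P_i/|P_i|$. The canonical closure has the opposite sign property exactly when $0$ is outside its compact convex hull. By separation, this holds exactly when $\bar K$ contains no line.

**Definition:** A *rule* assigns to each $b\in K$ a point $\lambda(b)\in\Lambda(b)$. It is *stable*, with constant $L$, if for $0<\epsilon\le\frac12$,

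$$(1-\epsilon)b\preceq b'\preceq(1+\epsilon)b\quad\Longrightarrow\quad\sum_i|\lambda_i(b')-\lambda_i(b)|\,P_i\preceq L\epsilon\, b.\tag{1}$$

It is *differentiable* (*smooth*) if near each interior point of $K$ all but finitely many $\lambda_i$ vanish identically and the others are differentiable (of class $C^\infty$).

Without the absolute value signs, (1) would hold for every rule with $L=1$. Stability therefore limits the cancellation among the changes in the multipliers. It is unaffected by positive rescaling of the columns or by a linear change of coordinates.

**Theorem 1** (Opposite Signs in the Closure)

*If the columns have the opposite sign property and admit a stable rule, then their canonical closure has the opposite sign property.*

**Proof:** Suppose that $E=\bar K\cap(-\bar K)\ne\{0\}$. Fix $b\in\operatorname{int}K$ and let $h\in E$. Then $\epsilon b\pm h\in\operatorname{int}K$ for every $\epsilon>0$, so (1) applies to $b'=b+h$ with arbitrarily small $\epsilon$. Hence $-\sum_i|\lambda_i(b+h)-\lambda_i(b)|P_i\in\bar K$, and every column whose multiplier changes lies in $E$. It follows that

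$$\sum_{P_i\in E}\lambda_i(b+h)P_i=h+\sum_{P_i\in E}\lambda_i(b)P_i .$$

As $h$ ranges over $E$, so does the right side. Thus $E\subset K$, contrary to the opposite sign property. Q. E. D.

An extreme point of $\Lambda(b)$ has at most $m$ non-zero entries [1]. The next theorem shows that for $m\ge4$ a stable rule cannot always be confined to extreme points.

**Theorem 2** (Insufficiency of Extreme Points)

*Let the columns be $(e_j,1)$ and $(e_j,0)$, $j=1,\dots,n$, where the $e_j$ are the unit vectors of $R^n$. Then every stable rule has a value with at least $3n/2$ non-zero entries.*

**Proof:** Choose $0<\epsilon\le\frac12$ with $L\epsilon<2$. For $p$ in the simplex $\sum p_j=1$, $p_j\ge\epsilon/(2n)$, put $b=(p,\frac12)$ and $b'=(p,\frac{1+\epsilon}2)$. These satisfy the hypothesis of (1), because $(\epsilon p,\epsilon)$ and $(\epsilon p,0)$ lie in $K$.

Let $x_j$ and $x_j'$ be the multipliers of $(e_j,1)$ at $b$ and $b'$. Those of $(e_j,0)$ are $p_j-x_j$ and $p_j-x_j'$. They are continuous in $p$ by (1), since $b$ and $b'$ are interior to $K$. The $j$-th coordinate of (1) and the last equation of the system give

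$$|x_j'-x_j|<p_j,\qquad \sum_j(x_j'-x_j)=\epsilon/2 .$$

So the closed sets $\{p:x_j'-x_j\ge\epsilon/(2n)\}$ cover the simplex, and the $j$-th misses the facet $p_j=\epsilon/(2n)$. By the Knaster–Kuratowski–Mazurkiewicz lemma they have a common point.

At that point $0\le x_j<x_j'\le p_j$ and $x_j'-x_j<p_j$ for every $j$. Hence $x_j$ or $x_j'$ lies strictly between $0$ and $p_j$. At one of $b,b'$, therefore, at least $n/2$ of the pairs $(e_j,1),(e_j,0)$ have both multipliers positive. Each remaining pair has one positive. Q. E. D.

**Example:** The columns $2^{-k}$, $k\ge1$, of [1] give an unbounded $\Lambda(1)$, but the rule using only the first column is stable. The columns $(1,k)$, with $k$ any integer, also have the opposite sign property. Their canonical closure contains $(0,1)$ and $(0,-1)$, so they have no stable rule.

## The Stable Haar Theorem

Assume that $\bar K$ contains no line. For $b\in\operatorname{int}K$ define norms on $R^m$ and $S$ by

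$$\|h\|_b=\inf\{t>0:-tb\preceq h\preceq tb\},\qquad|\alpha|_b=\sum_i|\alpha_i|\,\|P_i\|_b .$$

Here $1/\|P_i\|_b$ is the supremum of $\lambda_i$ over $\Lambda(b)$. Thus each multiplier is measured against its own feasible range.

**Theorem 3** (Stable Haar Theorem)

*There are positive constants $L,\epsilon_0$ depending only on $m$, and $C_k$ depending only on $m$ and $k$, with the following property. If the canonical closure has the opposite sign property, there is a rule such that:*

*(i) it is stable with constant $L$;*

*(ii) for each $b\in K$, a single set of at most $2m-1$ columns carries $\lambda(b')$ for all $b'$ with $(1-\epsilon_0)b\preceq b'\preceq(1+\epsilon_0)b$;*

*(iii) it is smooth, and for $b\in\operatorname{int}K$ and $k\ge1$,*

$$|D^k\lambda(b)[h_1,\dots,h_k]|_b\le C_k\|h_1\|_b\cdots\|h_k\|_b .$$

Two examples will indicate the scope of the theorem.

**Examples:** (a) Take the matrices $vv^T$, $0\neq v\in Z^d$, as columns. Every positive definite matrix is then a non-negative combination of at most $d^2+d-1$ of them, with smooth coefficients. The bounds (iii) do not deteriorate as the matrix approaches singularity.

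(b) Take the columns $(1,2^k)$, with $k$ any integer. Here $2m-1=3$ is needed. The columns used near a point must span $R^2$. So must those used at a point by a differentiable rule, since a vanishing multiplier has derivative zero. If there were always just two, the pair would be locally constant, hence constant. But no pair generates the open quadrant.

For $m=1$ a single column proves the theorem, so let $n\ge1$. Let $X$ be the set of rays in $\operatorname{int}K$, let $B(x,\rho)$ denote an open Euclidean ball, and put $\kappa=n^{3/2}$. The following normalization goes back to Benzécri [13].

**Lemma 1** *For each $z\in X$ there are linear coordinates $(t,y)\in R\times R^n$ in which $z$ is the ray of $(1,0)$ and $\bar K$ is the cone over $\{1\}\times Q$, where $B(0,1)\subset Q\subset\bar B(0,\kappa)$.*

**Proof:** Let $b$ generate $z$. The functionals $u$ with $u\ge0$ on $K$ and $u(b)=1$ form a convex body of dimension $n$. Its centroid $\ell$ is positive on $\bar K\setminus\{0\}$. By Minkowski's theorem on the centroid [14], the body contains $\ell-(u-\ell)/n$ whenever it contains $u$. Hence $u\le m\ell$ on $\bar K$.

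Let $Q=\{a-b:a\in\bar K,\ \ell(a)=1\}$. For such $a$ we have $u(mb-a)\ge0$ for all $u$ in the body, so $(mb-a)/n\in\bar K$. This says that $-Q/n\subset Q$, whence $Q\subset n(Q\cap-Q)$. John's theorem [14] gives coordinates with $B(0,1)\subset Q\cap-Q\subset\bar B(0,\sqrt n)$. Q. E. D.

Call these coordinates the *chart at $z$*. In it rays are points of $Q$, and $P_i=t_i(1,p_i)$ with $t_i>0$ and $p_i\in Q$. For $T\subset I$ we write $\operatorname{conv}T$ for the hull of the corresponding $p_i$. As a set of rays it does not depend on the chart.

Hilbert's metric on $X$ is also independent of the chart. If $p,x,y,q$ lie in this order on a chord of $Q$ with ends $p,q$, it is

$$d(x,y)=\log\frac{|y-p|}{|x-p|}+\log\frac{|x-q|}{|y-q|}.$$

For the rays of vectors $a,b$ it equals $\log(\|a\|_b\|b\|_a)$. Write $V(x,\rho)$ for its open balls. Estimating the two logarithms in any chart gives

$$|x-y|\le\kappa\,d(x,y),\qquad\text{and}\qquad d(x,y)\le4|x-y|\ \text{ if }|x|,|y|\le\tfrac12.\tag{2}$$

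If sets $T(y)$ are assigned to certain points $y$, let $T[A]$ be the union of those assigned to points of $A$.

**Lemma 2** (Thinning) *Given $n$, $N$ and $\eta>0$, there is $\gamma>0$ with the following property. Let $p_1,\dots,p_N\in\bar B(0,\kappa)$ and $Y\subset B(0,1)$. For $y\in Y$ let $T(y)\subset\{1,\dots,N\}$ satisfy $B(y,\eta)\subset\operatorname{conv}T(y)$. Then there are sets $T'(y)$ such that, for all $y\in Y$,*

$$B(y,\gamma)\subset\operatorname{conv}T'(y),\qquad T'(y)\subset T[B(y,\eta)],\qquad|T'[B(y,\gamma)]|\le2n+1 .$$

This lemma is proved in the appendix.

### Proof of the Stable Haar Theorem

All constants below depend only on $m$ and, where relevant, on the order of differentiation.

*Step 1. A first choice of columns.* Put $r=1/(8\kappa)$. In the chart at $z$ we have $V(z,2r)\subset B(0,\frac14)$ and $V(z,4r)\subset B(0,\frac12)$. By (2) and a comparison of volumes, a $\rho$-separated subset of $X$ has at most $(1+4/\rho)^n$ points in any $V(z,4r)$.

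Let $Z$ be a maximal $r$-separated subset of $X$, and let $c=\lceil(1+4/r)^n\rceil$. Color $Z$ greedily with $c$ colors so that points of one color are at least $4r$ apart.

Fix a polytope containing $B(0,\frac12)$ with vertices in $B(0,1)$. Apply Carathéodory's theorem to its vertices in the chart at $z\in Z$. This gives a set $T^z$ of at most $N_0$ columns, $N_0$ a constant, with $V(z,4r)\subset\operatorname{conv}T^z$. For each $x\in X$ choose $z\in Z$ with $d(x,z)<r$ and put $T_0(x)=T^z$. Put $\delta_0=r$.

*Step 2. Thinning, one color at a time.* For $k=1,\dots,c$ we construct constants $0<\delta_k\le\delta_{k-1}/2$ and sets $T_k(x)$, $x\in X$, such that:

(a) $V(x,\delta_k)\subset\operatorname{conv}T_k(x)$;

(b) $T_k(x)\subset T_{k-1}[V(x,\delta_{k-1}/2)]$;

(c) $|T_k[V(x,\delta_k)]|\le2n+1$ if $x\in V(z,r)$ for some $z\in Z$ of color at most $k$.

Property (a) holds for $k=0$. Suppose stage $k-1$ is complete. By (b), $T_{k-1}(x)\subset T_0[V(x,r)]$. So on $V(z,2r)$ the sets $T_{k-1}$ involve only those $T^{z'}$ with $d(z,z')<4r$. These contain at most $N=cN_0$ columns in all.

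For each $z$ of color $k$ apply Lemma 2 in the chart at $z$, with $Y=V(z,2r)$ and $\eta=\delta_{k-1}/8$. Its hypothesis holds because $B(y,\eta)\subset V(y,\delta_{k-1}/2)$ by (2). These sets $Y$ are disjoint. Let $T_k=T'$ on them and $T_k=T_{k-1}$ elsewhere, and put $\delta_k=\min(\gamma/\kappa,\ \delta_{k-1}/2)$.

Since $V(y,\delta_k)\subset B(y,\gamma)$, the lemma gives (a) and (b), and gives (c) for color $k$. For earlier colors (c) persists, because (b) implies

$$T_k[V(x,\delta_k)]\subset T_{k-1}[V(x,\delta_{k-1})].$$

With $T=T_c$ and $\delta=\delta_c$ we now have, for every $x\in X$,

$$V(x,\delta)\subset\operatorname{conv}T(x),\qquad|T[V(x,\delta)]|\le2m-1.\tag{3}$$

*Step 3. The rule in the interior.* As in Nash [8], we patch local solutions by a partition of unity. In the chart at any $z$, $\operatorname{conv}T(z)$ contains $B(0,\delta/4)$. Fix a regular simplex centered at $0$ with vertices $s_0,\dots,s_n$ of length $\delta/8$. It contains $B(0,\theta)$, where $\theta=\delta/(8n)$.

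Define a linear map $A_z:R^m\to S$ by sending each $(1,s_j)$ to a point of $\Lambda((1,s_j))$ carried by $T(z)$. Then $A_zb\in\Lambda(b)$ whenever the ray of $b$ lies in $B(0,\theta)$.

Fix a smooth $\psi\ge0$ with compact support in $B(0,\theta)$ and equal to $1$ on $B(0,\theta/2)$. Put $\psi_z(t,y)=\psi(y/t)$ in the chart at $z$. Let $Z'$ be a maximal $\theta/(2\kappa)$-separated subset of $X$. By (2), $\sum_{z\in Z'}\psi_z\ge1$, and $\psi_z$ is supported in $V(z,\delta/2)$. Define

$$\lambda(b)=\sum_{z\in Z'}\psi_z(b)A_zb\Big/\sum_{z\in Z'}\psi_z(b)\ \in\Lambda(b).$$

On $V(x,\delta/2)$ only points $z\in V(x,\delta)$ contribute, and their number is bounded by a constant. So the rule is smooth. By (3) it satisfies (ii) as soon as $\log\frac{1+\epsilon_0}{1-\epsilon_0}<\delta/2$.

If $b=(1,y)$ in the chart at $z$, with $|y|\le\frac12$, Lemma 1 gives

$$|h|/(1+\kappa)\le\|h\|_b\le4|h| .$$

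For $\alpha=A_z(1,s_j)$ we have $\sum\alpha_it_i=1$, so $|\alpha|_b\le4(1+\kappa)$. The simplex and $\psi$ are fixed, and it follows that on the support of $\psi_z$

$$|A_zh|_b\le C\|h\|_b,\qquad|D^k\psi_z(b)[h_1,\dots,h_k]|\le C_k'\prod_j\|h_j\|_b .$$

These inequalities are unchanged by rescaling $b$, and they make no reference to a chart. The product and quotient rules now give (iii).

*Step 4. Stability, and the boundary.* Let $b$ be interior and let $b'$ satisfy the hypothesis of (1). For $a$ on the segment from $b$ to $b'$ we have $\|b'-b\|_a\le2\epsilon$ and $|\cdot|_b\le\frac32|\cdot|_a$. Integrating (iii) gives $|\lambda(b')-\lambda(b)|_b\le3C_1\epsilon$. By the triangle inequality, (1) holds with $L=3C_1+1$.

Put $\lambda(0)=0$. For any other $b\in K$, let $I_b$ consist of the columns occurring in some point of $\Lambda(b)$, and let $K_b$ be their cone. Then $b$ is relatively interior to $K_b$, since $b\pm tP_i\in K_b$ for $i\in I_b$ and small $t$. Carry out the construction once for each distinct subsystem $I_b$, in its own span, and use that rule at $b$.

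If $b,b'$ satisfy the hypothesis of (1), then $I_b=I_{b'}$. The vectors $b'-(1-\epsilon)b$ and $(1+\epsilon)b-b'$ of $K$ have sum $2\epsilon b$, so both lie in $K_b$. The hypothesis therefore holds within the subsystem. Taking the worst constants over dimensions at most $m$, we obtain (i) and (ii) on all of $K$. Q. E. D.

## The Least Number of Multipliers

Call $K$ *nearly circular* if for every $0<\theta<1$ there are linear coordinates in which

$$\{(t,y):|y|\le\theta t\}\subset K\subset\mathcal C=\{(t,y):|y|\le t\}.$$

**Theorem 4** (Exactness)

*Let $m\ge3$ and let $K$ be nearly circular. Let $\lambda$ be a stable rule, with any constant $L$, defined at least on $\operatorname{int}K$.*

*(i) There is an interior point in every neighborhood of which $\lambda$ uses at least $2m-1$ columns.*

*(ii) If $\lambda$ is differentiable, some $\lambda(b)$ has at least $2m-1$ non-zero entries.*

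The hypothesis is met by a wide class of systems.

**Lemma 3** *If $\bar K$, or its dual cone, is the cone over a convex body with $C^2$ boundary, then $K$ is nearly circular.*

**Proof:** The property passes to dual cones, so let $\bar K$ be the cone over such a body $Q$. At a point of $Q$ farthest from some given point, all principal curvatures are positive. In suitable affine coordinates $(w,v)$ centered there, $Q$ is given locally by $v\ge|w|^2+o(|w|^2)$.

Let $K_k$ be the image of $\bar K$ under $(t,w,v)\mapsto(t,kw,k^2v)$. Each interior point of the cone $\{tv\ge|w|^2;\ t,v\ge0\}$ lies in $K_k$ for large $k$. Each point outside that cone lies outside $K_k$ for large $k$.

Change coordinates so that this cone becomes $\mathcal C$. The gauges of the sections $K_k\cap\{t=1\}$ converge pointwise to $|y|$. Being convex, they converge uniformly on the unit sphere. For large $k$ the section is thus bounded, and $K_k$, which contains no line, is the cone over it. A slight rescaling of $y$ gives the required inclusions. Q. E. D.

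**Proof of Theorem 4:** Suppose that (i) or (ii) fails. In the first case let $T(x)$ be the smallest set of columns carrying $\lambda$ on a neighborhood of $x$. In the second let $T(x)$ be the support of $\lambda(x)$. In both cases $|T(x)|\le2m-2$.

For $x'$ near $x$ we have $T(x')\subset T(x)$ in the first case and $T(x')\supset T(x)$ in the second. Hence $T$ is locally constant on each set $\{x:|T(x)|=k\}$.

Let $\langle(t,y),(t',y')\rangle=tt'-y\cdot y'$. The set $H=\{x\in\mathcal C:\langle x,x\rangle=1\}$ is hyperbolic $n$-space, and distances in this proof are hyperbolic. Define $s>0$ and $\Delta$ by

$$(\sinh s)^{m-2}=m!\,(2L)^m,\qquad\Delta=\binom{2m-2}{m}(2s+2).$$

Let $\Gamma\subset H$ be the image of a cube of side $\Delta+1$ under an exponential map. This map does not decrease distances, so opposite faces of $\Gamma$ are more than $\Delta$ apart.

Consider all $x\in\Gamma$ and all frames $e_1=x,e_2,\dots,e_m$ orthonormal for $\langle\,,\rangle$. The vectors $x\pm\frac12e_j$ form a compact subset of $\operatorname{int}\mathcal C$. Choose coordinates in which $K\subset\mathcal C$ and $K$ contains this set.

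For small $\tau>0$, (1) applies to $x$ and $x+\tau e_j$ with $\epsilon=2\tau$. Apply the functional $\langle\cdot,x\rangle$ to its conclusion. Then $\alpha=(\lambda(x+\tau e_j)-\lambda(x))/\tau$ satisfies

$$\sum_i\alpha_iP_i=e_j,\qquad\sum_i|\alpha_i|\langle P_i,x\rangle\le2L .$$

In the first case $\alpha$ is carried by $T(x)$. In the second its limit as $\tau\to0$ is so carried, because a non-negative differentiable function has derivative zero where it vanishes.

Expand $|\det(e_1,\dots,e_m)|=1$ by multilinearity. We find a set $J\subset T(x)$ of $m$ columns with

$$\prod_{i\in J}\langle P_i,x\rangle\le(2L)^m|\det P_J|.\tag{4}$$

In particular $|T(x)|\ge m$, and $\det P_J\ne0$.

*The points of $H$ satisfying (4) for a given $J$ form a set of diameter at most $2s$.* Indeed, a Lorentz transformation takes two such points to $(\cosh\sigma,\pm\sinh\sigma,0)$, where $2\sigma>0$ is their distance. Write $P_i=(t,\xi,w)$, so that $t^2-\xi^2\ge|w|^2$. The product of the values $\langle P_i,\cdot\rangle$ at the two points is

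$$\nu_i^2=t^2+(t^2-\xi^2)\sinh^2\sigma,\qquad\nu_i>0 .$$

Hence $|t|,|\xi|\le\nu_i$ and $|w|\le\nu_i/\sinh\sigma$. Using (4) at both points, we get

$$|\det P_J|\le m!\,(\sinh\sigma)^{2-m}\prod_{i\in J}\nu_i\le m!\,(\sinh\sigma)^{2-m}(2L)^m|\det P_J| .$$

Thus $\sigma\le s$, as asserted.

We now work within $\Gamma$. For each $x$ choose $0<\rho(x)\le1$ so that $T(x')=T(x)$ whenever $x'$ is within $2\rho(x)$ of $x$ and $|T(x')|=|T(x)|$. Let $O_T$ be the union of the open balls of radius $\rho(x)$ about the points with $T(x)=T$.

Distinct sets $T$ of equal size have disjoint $O_T$. The possible sizes $m,\dots,2m-2$ are $n$ in number, so no point lies in more than $n$ of the $O_T$. By (4), each $O_T$ is covered by at most $\binom{2m-2}{m}$ sets of diameter at most $2s+2$. Its connected components therefore have diameter at most $\Delta$.

Finitely many of these components form an open cover of the $n$-cube $\Gamma$. None meets two opposite faces, and no point lies in $n+1$ of them. Lebesgue's covering theorem [15] says that no such cover exists. Q. E. D.

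## The Stable Dual Theorem

We return to the dual programs of [1]:

$$\text{I:}\ \ \min u^TP_0,\quad D_i(u)=u^TP_i-c_i\ge0\ \ (i\in I);\qquad\quad\text{II:}\ \ \max\sum_ic_i\lambda_i,\quad\lambda\in\Lambda(P_0).$$

Here $u\in R^m$, and we require of the coefficients only that no $D_i$ vanish identically. Let $W$ be the feasible set of I. For $D(u)=u^TP_0-z$, an identity

$$D=\sum_i\lambda_iD_i+\lambda_0,\qquad\lambda\in S,\quad\lambda\ge0,\quad\lambda_0\ge0,\tag{5}$$

says that $\lambda$ is feasible for II with value $z+\lambda_0$.

If the vectors $(P_i,c_i)$, scaled to unit length, form a closed set, let $\mathcal D$ consist of all affine $D$ which are non-negative on $W$. Otherwise let $\mathcal D$ consist of those for which $P_0$ is interior to the cone of the $P_i$ and $z$ is less than the infimum in I.

**Theorem 5** (Stable Dual Theorem)

*Suppose $W$ has an interior point. Then multipliers in (5) can be chosen for all $D\in\mathcal D$, smoothly on its relative interior, with at most $2m+1$ of the $\lambda_i,\lambda_0$ non-zero, so that the following holds with $L$ depending only on $m$. If $D,D'\in\mathcal D$, $0<\epsilon<\frac12$ and $|D'-D|\le\epsilon D$ on $W$, then*

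$$\sum_i|\lambda_i'-\lambda_i|\,D_i+|\lambda_0'-\lambda_0|\le L\epsilon D\quad\text{on }W.\tag{6}$$

*If moreover $m\ge2$ and $W$ is bounded with $C^2$ boundary, every differentiable choice satisfying (6), with any constant, has at least $2m+1$ non-zero multipliers for some $D$.*

**Proof:** Take the functions $D_i$ and $1$ as columns. They span a space of dimension at most $m+1$. By separation, the closure of their cone $K$ consists of the affine functions non-negative on $W$. Each non-zero such function is positive at an interior point of $W$. So $\bar K$ contains no line, and Theorem 3 applies.

In the closed case $K$ is generated by a compact set whose hull omits $0$. Hence $K=\bar K=\mathcal D$, which is Haar's theorem, and (1) becomes (6).

In the other case, note that $\bar K$ is the hypograph of the concave function $P_0\mapsto\inf_Wu^TP_0$. Its domain lies between the cone of the $P_i$ and the closure of that cone. Hence $\mathcal D=\operatorname{int}K$. The hypothesis of (1) then holds with any $\epsilon'\in(\epsilon,\frac12]$, and letting $\epsilon'$ decrease to $\epsilon$ gives (6).

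Finally, (6) implies (1) on $\operatorname{int}K$ with constant $L+1$. For bounded $W$, $\bar K$ is the dual of the cone over $W$. Lemma 3 and Theorem 4, in dimension $m+1$, give the last assertion. Q. E. D.

## APPENDIX

### A. PRELIMINARY REMARKS ON STEINITZ'S THEOREM

A finite partially ordered set is identified with the simplicial complex of its chains. "$(-1)$-connected" means non-empty, and "$j$-connected" is no condition when $j\le-2$. We use the following standard facts; see Björner [16].

1. The $k$-skeleton of a polytope is $(k-1)$-connected.
2. The join of an $a$-connected and a $b$-connected complex is $(a+b+2)$-connected.
3. Deleting a vertex with $j$-connected link from a $j$-connected complex leaves it $j$-connected.
4. An order-preserving self-map with $f(T)\le T$ for all $T$ is a homotopy equivalence onto its image.
5. (Carrier lemma.) Suppose each simplex $\sigma$ of one complex is assigned a $(\dim\sigma-1)$-connected subcomplex $\mathcal A(\sigma)$ of another, increasing with $\sigma$. Then some continuous map sends each $\sigma$ into $\mathcal A(\sigma)$.

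Call a non-empty family of vectors *balanced* if some combination of them with all coefficients positive vanishes. The cone of a balanced family equals its span. A finite family positively spans $R^n$ exactly when it is balanced and has rank $n$.

**Theorem 6** (Connectivity of the Positively Spanning Sets)

*Let the finite family $v_i$, $i\in G$, positively span $R^n$. Let $1\le d\le n$, and suppose that every balanced subfamily of non-zero vectors has rank at least $d$. Then, for any integer $s$, the positively spanning subsets of $G$ with at most $s$ members, ordered by inclusion, form an $(s-2n+d-2)$-connected complex.*

The value $d=1$ is always allowed. With $s=2n$ it gives Steinitz's theorem, and the passage to a quotient below is taken from the usual proof of that theorem.

**Proof:** We use induction on $n$. By fact 4 we may discard zero vectors. Consider the polytope

$$\Big\{\lambda\ge0:\ \sum\lambda_i=1,\ \sum\lambda_iv_i=0\Big\}.$$

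Its non-empty faces correspond, by their supports, to the balanced sets $F\subset G$. If $F$ has rank $\rho$, its face has dimension $|F|-\rho-1$.

Start with the faces of dimension at most $s-n-1$. By fact 1 they form an $(s-n-2)$-connected complex, and $s-n-2\ge s-2n+d-2$. Those of rank $n$ are precisely the sets of the theorem. Delete the others one at a time, in order of decreasing dimension. If $n=1$ there is nothing to delete.

When a face $F$ of rank $\rho$ is deleted, we have $d\le\rho<n$. Its link is the join of two parts.

- Below $F$ lie all its proper faces. They form a sphere which is $(|F|-\rho-3)$-connected.
- Above $F$ there remain the positively spanning sets $T\supset F$ with $|T|\le s$. The cone of $F$ is its span, so these correspond to the subsets of $G\setminus F$ with at most $s-|F|$ members which positively span $R^n/\operatorname{span}F$. By induction, with $d=1$, this part is $(s-|F|-2(n-\rho)-1)$-connected.

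By fact 2 the link is $(s-2n+\rho-2)$-connected. Since $\rho\ge d$, fact 3 shows that each deletion preserves the asserted connectivity. Q. E. D.

### B. PROOF OF THE THINNING LEMMA

**1. Reduction to Finitely Many Patterns**

Fix a grid of closed cubes of diameter less than $\eta/2$. For each cube $C$ meeting $Y$, choose $y_C\in C\cap Y$ and put $T_C=T(y_C)$. Call the list of these cubes and sets the *pattern*. The number of possible patterns is bounded in terms of $n,N,\eta$.

Let $\Pi$ be the union of the listed cubes, and let $C^+$ be the open $\eta/2$-neighborhood of $C$. Let $U_i$ be the union of the $C^+$ with $i\in T_C$. These sets depend only on the pattern. Since $C^+\subset B(y_C,\eta)$, we have

$$C^+\subset\operatorname{conv}T_C\quad\text{for each listed }C,\tag{7}$$

and $y\in Y\cap U_i$ implies $i\in T[B(y,\eta)]$.

**2. A Fixed Configuration**

Fix a pattern and points $p_i$ satisfying (7). We shall cover $\Pi$ by compact sets $Z_T$, indexed by subsets $T$ of $\{1,\dots,N\}$, such that:

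(a) $Z_T\subset\operatorname{int}\operatorname{conv}T$, and $Z_T\subset U_i$ for each $i\in T$;

(b) if several $Z_T$ have a common point, the union of their sets $T$ has at most $2n+1$ members.

Triangulate $\Pi$ by simplices of diameter less than $\eta/2$, so that every $\Pi\cap\operatorname{conv}T$ is a subcomplex. The relative interior $\sigma^\circ$ of a simplex then either lies in or misses each $\operatorname{conv}T$. The same holds for each $\operatorname{int}\operatorname{conv}T$, since the boundary of a hull is a union of such hulls.

Let $G(\sigma)$ consist of those $i$ for which $U_i$ contains the closed star of $\sigma$. Put

$$\mathcal A(\sigma)=\{T\subset G(\sigma):\ \sigma^\circ\subset\operatorname{int}\operatorname{conv}T,\ |T|\le2n+1\}.$$

If $\tau$ is a face of $\sigma$, then $G(\tau)\subset G(\sigma)$, and an open set containing $\tau^\circ$ meets $\sigma^\circ$. Hence $\mathcal A(\tau)\subset\mathcal A(\sigma)$.

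Take $x\in\sigma^\circ$ and put $v_i=p_i-x$ for $i\in G(\sigma)$. If a listed cube $C$ contains a vertex of $\sigma$, the closed star of $\sigma$ lies in $C^+$. So $T_C\subset G(\sigma)$, and by (7) the $v_i$ positively span $R^n$.

If $F$ is balanced, then $\operatorname{conv}F$ contains $x$ and hence all of $\sigma$. The rank of $F$ is therefore at least $\dim\sigma$. Theorem 6, with $s=2n+1$ and $d=\max(1,\dim\sigma)$, shows that $\mathcal A(\sigma)$ is $(\dim\sigma-1)$-connected.

The carrier lemma gives a continuous map on $\Pi$ sending each $\sigma$ into $\mathcal A(\sigma)$. Let $w_T(x)$ be the barycentric coordinates of the image of $x$. The sets $T$ with $w_T(x)>0$ form a chain, and their sizes lie between $n+1$ and $2n+1$. So there are at most $n+1$ of them. The compact sets

$$Z_T=\{x\in\Pi:\ w_T(x)\ge1/(n+1)\}$$

therefore cover $\Pi$, and they satisfy (a) and (b).

**3. Uniformity**

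By compactness choose $\gamma>0$ with two properties. First, $B(x,2\gamma)\subset\operatorname{conv}T$ for all $x\in Z_T$. Second, any of the $Z_T$ which all meet one ball of radius $\gamma$ have a common point.

For $y\in Y$ let $T'(y)$ be any $T$ with $y\in Z_T$. By (a) and (b), all three conclusions of Lemma 2 hold.

If each $p_i$ is moved by less than $\gamma$, the support function of each hull changes by less than $\gamma$ on unit vectors. So $B(x,\gamma)\subset\operatorname{conv}T$ remains true for $x\in Z_T$. The same $\gamma$ and $Z_T$ therefore serve for all nearby configurations with this pattern.

The configurations in $\bar B(0,\kappa)^N$ satisfying (7) form a compact set, so finitely many such neighborhoods cover it. The least of the resulting numbers $\gamma$, over all patterns, depends only on $n,N,\eta$. Q. E. D.
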